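\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Opn}{O_p(n^{-1/2})}

\begin{document}
\title{\textbf{AOA-based Localization with Nondegenerate Sensor Geometry: A Short Proof of Consistency and Asymptotic Efficiency}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the two-step estimator of Hu, Zeng, Xue, Fang and Mu for locating a source from angle of arrival (AOA) measurements. It consists of a bias-eliminated least squares solution and one Gauss--Newton iteration. We give a short, self-contained proof of its consistency and asymptotic efficiency, in two and three dimensions, with known or unknown noise variances. The noise is Gaussian, the sensors are bounded, and their limiting distribution is not concentrated on a line (in three dimensions, a vertical plane) through the source. For the second step, the source must also stay away from the discontinuities of the angle functions. One identity for $2\times2$ matrices gives the rates of all the first-step estimators, including those of the noise levels. One Taylor expansion then shows that the two-step estimator is within $O_p(1/n)$ of the maximum likelihood estimator, where $n$ is the number of sensors. The conditions on vertical planes and on discontinuities are absent from the original statements, and we show that neither can be dropped.
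\end{abstract}

\section{Introduction}

Finding a transmitter from the directions in which known sensors see it is a basic task in radar, sonar and wireless networks. With Gaussian errors in the angles of arrival (AOA), the maximum likelihood (ML) estimator solves a non-convex least squares problem. One therefore looks for an estimator that is as accurate and can be computed directly.

Earlier methods fall into two groups. Among the iterative ones, Do\u{g}an\c{c}ay \cite{Dog05} uses total least squares, and Wang and Ho \cite{WH18} run Gauss--Newton (GN) iterations in modified polar coordinates. The closed-form methods start from the pseudolinear equations of Lindgren and Gong \cite{LG}, whose least squares solution is biased \cite{AN}. Do\u{g}an\c{c}ay \cite{Dog06} estimates this bias and subtracts it, while Ho and Chan \cite{HC} and Wang and Ho \cite{WH15} reduce it with a quadratic constraint.

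Hu \textit{et al.}\ \cite{Hu} combine the two approaches. Their main theorem is that a bias-eliminated least squares (BELS) estimator is $\sqrt n$-consistent at every noise level, even an unknown one, and that one GN iteration makes it asymptotically efficient.\footnote{As in the theorems of \cite{Hu}, efficiency refers to the limit law: $\sqrt n$ times the error is asymptotically Gaussian with the Cram\'er--Rao covariance. We make no claim about moments.} Theirs is the only proof we know. It introduces a second regression with attenuated noise-free regressors, analyzes an oracle estimator for it, and compares the Gram matrices of the two regressions block by block. A limiting argument treats the noise level, and the whole calculation is repeated for the elevation (Propositions 2, 3, 5, 6 and Theorems 3, 4, 7, 9 there). The properties of the ML estimator and of the GN step are quoted from \cite{Jen,LC,Mu}.

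Our proof rests on the following identity. If $h(\alpha)=[\sin\alpha,-\cos\alpha]^T$, $\varepsilon$ is centered Gaussian and $v=\E\sin^2\varepsilon$, then
\begin{equation}\label{key}
\E\big[h(\alpha+\varepsilon)h(\alpha+\varepsilon)^T-vI\big]=(1-2v)\,h(\alpha)h(\alpha)^T .
\end{equation}
Thus the BELS equations are, in expectation, a multiple of the noise-free equations. This paper makes three simplifications.
\begin{enumerate}[(i)]
\item Averaging \eqref{key} gives the rates of both the location and the noise level. The second regression, the oracle estimator and the block calculations are not needed.
\item The elevation problem is a planar problem in the coordinates (horizontal range, height), so the same lemma covers it.
\item The ML estimator is a fixed point of the GN map, so one expansion of that map serves both estimators.
\end{enumerate}
No result of \cite{Hu} is used, nor any general theorem on ML or one-step estimators.

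The statements of \cite{Hu} need two corrections. First, the GN step requires the angle functions to be continuous near the source, which the proofs in \cite{Hu} take for granted. Second, non-collinear sensors are not enough in three dimensions: their limiting distribution must not lie in a vertical plane through the source. We prove the theorem with these two corrections and no other restriction, and show that it is false without either one.

The estimators are those of \cite{Hu}, and our tools have precedents. Identity \eqref{key} is an elementary moment calculation of the kind used in bias compensation \cite{Dog06,LB}. Its averaged form \eqref{pencil} is reached in \cite{Hu} at the end of the block calculations. Adjusting an estimating equation to have mean zero is the corrected score method \cite{Ste,Nak}. Estimating the noise level by a generalized eigenvalue follows \cite{SS}. Consistency proofs for total least squares also start from an augmented Gram matrix; see \cite{Shk}, which assumes a common error covariance that is not available here. The one-step argument is classical \cite{LC}, and the counting argument in Appendix B is that of Vapnik and Chervonenkis \cite{VC}.

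Sections \ref{sec2} and \ref{sec3} state the results in two and three dimensions. Section \ref{sec4} gives the counterexamples, and Section \ref{sec5} is a summary. All proofs are in the appendices.

\textbf{Notation:} We write $\av{b_i}=\frac1n\sum_{i=1}^nb_i$. A superscript $o$ marks a true or noise-free quantity, and $u_{1:k}$ consists of the first $k$ entries of $u$. Norms are Euclidean or spectral, and $\succeq$ is the positive semidefinite order. The letter $c$ denotes positive constants that do not depend on $i$, $n$ or the candidate point $p$. The symbols $O_p$ and $o_p$ have their usual meaning, and each rate statement includes the assertion that the estimator is defined with probability tending to one. For independent $b_i$ with uniformly bounded second moments, Chebyshev's inequality gives
\begin{equation}\label{cheb}
\av{b_i}=\av{\E b_i}+\Opn .
\end{equation}

\section{2-D scenario}\label{sec2}

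\subsection{Problem formulation}

Sensors at known deterministic positions $p_i=[x_i,y_i]^T$ observe a source $p^o=[x^o,y^o]^T$ through the azimuths
\begin{equation}\label{model}
a_i=f_i^a(p^o)+\varepsilon_i^a,\qquad f_i^a(p)=\arctan\frac{y_i-y}{x_i-x},\qquad i=1,\dots,n.
\end{equation}
Here $p=[x,y]^T\ne p_i$, the arctangent takes its principal value, and $\arctan(b/0)=\operatorname{sgn}(b)\pi/2$. Put $a_i^o=f_i^a(p^o)$, $h_i=h(a_i)$ and $h_i^o=h(a_i^o)$. Then $h_i^o$ is a unit vector orthogonal to $p_i-p^o$.

\begin{assum}\label{a1}
The errors $\varepsilon_i^a$ are independent $\mathcal N(0,\sigma_a^2)$ variables with $\sigma_a>0$.
\end{assum}

To use the same formulas in both dimensions, we also write the model as $\rho_i=f_i(p^o)+\varepsilon_i$. We denote by $W$ the inverse covariance of $\varepsilon_i$ and by $J_i(p)$ the Jacobian of $f_i$. In this section $\rho_i=a_i$, $f_i=f_i^a$ and $W=\sigma_a^{-2}$.

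\subsection{Asymptotic localizability}

\begin{assum}\label{a2}
The sensors differ from $p^o$, the number $D=\sup_i\|p_i-p^o\|$ is finite, and the empirical distribution of $p_1,\dots,p_n$ converges weakly to a measure $\mu$ that is not concentrated on a line through $p^o$.
\end{assum}

\begin{assum}\label{a3}
$\inf_i|x_i-x^o|>0$.
\end{assum}

Assumption \ref{a2} is weaker than Assumptions 2--3 of \cite{Hu}, which exclude every line. Assumption \ref{a3} is not needed for the first step. It provides a closed ball $\mathcal B$ centered at $p^o$ on which the $f_i$ are smooth, with derivatives up to order three bounded uniformly in $i$. It is implicit in the proof of Theorem 1 of \cite{Hu}, where the angles are taken to be continuous for sensors in a compact set and $p$ in a region around the source. It also holds in all the simulations of that paper.

The next lemma shows that the noise-free angles determine the source, with a bound valid in the whole plane.

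\begin{lem}\label{l1}
Under Assumption \ref{a2}, the following hold for all large $n$.
\begin{enumerate}[(i)]
\item $A_n:=\av{h_i^o(h_i^o)^T}\succeq cI$.
\item At every $p$ where the $f_i$ are defined,
\begin{equation}\label{sep}
\av{\|f_i(p)-f_i(p^o)\|^2}^{1/2}\ge\frac{c\,\|p-p^o\|}{D+\|p-p^o\|}.
\end{equation}
\end{enumerate}
If Assumption \ref{a3} also holds, then $M_n:=\av{J_i(p^o)^TWJ_i(p^o)}$ has a positive definite limit $M$.
\end{lem}

\subsection{Maximum likelihood estimator}

The ML estimator $\widehat p_n^{\rm ML}$ is any measurable minimizer of
\begin{equation}\label{ml}
\av{(\rho_i-f_i(p))^TW(\rho_i-f_i(p))}
\end{equation}
over all $p$ where the $f_i$ are defined. The Fisher information matrix is $nM_n$. The vector
\[
Z_n=M_n^{-1}\av{J_i(p^o)^TW\varepsilon_i}
\]
is exactly $\mathcal N(0,(nM_n)^{-1})$, so its covariance is the Cram\'er--Rao bound. Hence any estimator of the form $p^o+Z_n+O_p(1/n)$ is consistent and asymptotically efficient.

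\begin{thm}\label{t1}
Under Assumptions \ref{a1}--\ref{a3}, almost surely the minimum of \eqref{ml} is attained for all large $n$ and $\widehat p_n^{\rm ML}\to p^o$. Moreover, $\widehat p_n^{\rm ML}=p^o+Z_n+O_p(1/n)$.
\end{thm}

\subsection{Asymptotically efficient two-step estimator}

\subsubsection{The Gauss--Newton step}

Given a diagonal weight matrix $\widehat W$, one GN iteration sends $p$ to
\begin{equation}\label{gn}
G_n(p)=p+\av{J_i(p)^T\widehat WJ_i(p)}^{-1}\av{J_i(p)^T\widehat W(\rho_i-f_i(p))}.
\end{equation}
In two dimensions the weight is a scalar and cancels. We may therefore take $\widehat W=W$ even if $\sigma_a$ is unknown.

\begin{lem}\label{l2}
Let Assumptions \ref{a1}--\ref{a3} hold and let $\widehat W=W+\Opn$. For any random sequence $\delta_n=o_p(1)$,
\[
G_n(p^o+\delta_n)=p^o+Z_n+O_p\big(n^{-1}+\|\delta_n\|^2\big).
\]
\end{lem}

It remains to find a starting point with error $\Opn$.

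\subsubsection{$\sqrt n$-consistent initial estimator}

All the first-step estimators of \cite{Hu} come from one construction. Given angles $\alpha_i$ and $2\times(k+1)$ matrices $L_i$, set
\begin{equation}\label{QS}
Q_n=\av{L_i^Th(\alpha_i)h(\alpha_i)^TL_i},\qquad S_n=\av{L_i^TL_i},\qquad \widehat v_n=\frac1{\lambda_{\max}(Q_n^{-1}S_n)}.
\end{equation}
For a number $\widetilde v$, let $\widehat\theta_n(\widetilde v)\in\mathbb R^k$ be the solution of
\begin{equation}\label{bels}
\left((Q_n-\widetilde vS_n)\begin{bmatrix}\theta\\-1\end{bmatrix}\right)_{1:k}=0.
\end{equation}

\begin{lem}\label{l3}
Let $\alpha_i^o$ and $L_i^o$ be deterministic, with $\sup_i\|L_i^o\|<\infty$. Let the errors $\alpha_i-\alpha_i^o$ be independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$, and put $v=(1-\exp(-2\sigma^2))/2$. The $L_i$ may depend on $n$ and on the data, provided that $\max_{i\le n}\|L_i-L_i^o\|=\Opn$. Form $Q_n^o,S_n^o$ from $\alpha_i^o,L_i^o$ as in \eqref{QS}, and suppose that
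\begin{enumerate}[(a)]
\item $h(\alpha_i^o)^TL_i^ou^o=0$ for all $i$, where $u^o=[(\theta^o)^T,-1]^T$;
\item $S_n^o$ and the leading $k\times k$ block of $Q_n^o$ are both $\succeq cI$ for large $n$.
\end{enumerate}
Then $\widehat v_n=v+\Opn$, and $\widehat\theta_n(\widetilde v)=\theta^o+\Opn$ whenever $\widetilde v=v+\Opn$.
\end{lem}

For the model \eqref{model}, take $k=2$, $\alpha_i=a_i$ and $L_i=[I_2,\ p_i]$. Then \eqref{QS} is the estimator $\widehat v_n^a$ of $v_a=\E\sin^2\varepsilon_1^a$ proposed in \cite{Hu}, and \eqref{bels} gives the BELS estimator
\begin{equation}\label{be2}
\widehat p_n^{\rm BE}=\av{h_ih_i^T-\widetilde v_aI}^{-1}\av{(h_ih_i^T-\widetilde v_aI)p_i}.
\end{equation}
Here $\widetilde v_a$ may be $v_a$, or $\widehat v_n^a$, or any $\sqrt n$-consistent estimator of $v_a$. The two-step estimator is $\widehat p_n^{\rm GN}=G_n(\widehat p_n^{\rm BE})$.

\begin{thm}\label{t2}
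Under Assumptions \ref{a1}--\ref{a2}, both $\widehat v_n^a-v_a$ and $\widehat p_n^{\rm BE}-p^o$ are $\Opn$. If Assumption \ref{a3} also holds, then
\begin{equation}\label{main}
\sqrt n\,(\widehat p_n^{\rm GN}-p^o)\to\mathcal N(0,M^{-1})\ \text{ in distribution},\qquad \widehat p_n^{\rm GN}-\widehat p_n^{\rm ML}=O_p(1/n).
\end{equation}
\end{thm}

\section{3-D scenario}\label{sec3}

\subsection{Problem formulation}

Points now have a third coordinate $z$. Let $r_i(p)=\|(p_i-p)_{1:2}\|$ be the horizontal range. Besides the azimuth \eqref{model}, sensor $i$ measures the elevation
\[
e_i=f_i^e(p^o)+\varepsilon_i^e,\qquad f_i^e(p)=\arctan\frac{z_i-z}{r_i(p)}.
\]
With $r_i^o=r_i(p^o)$ and $e_i^o=f_i^e(p^o)$, we have
\begin{equation}\label{orth}
h(e_i^o)^T[r_i^o,\ z_i-z^o]^T=0.
\end{equation}

\begin{assum}\label{a4}
All the errors are independent, with $\varepsilon_i^a\sim\mathcal N(0,\sigma_a^2)$, $\varepsilon_i^e\sim\mathcal N(0,\sigma_e^2)$ and $\sigma_a,\sigma_e>0$.
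\end{assum}

We keep the definitions of $M_n$, $Z_n$, $G_n$ and $\widehat p_n^{\rm ML}$, now with $\rho_i=[a_i,e_i]^T$, $f_i=[f_i^a,f_i^e]^T$ and $W=\operatorname{diag}(\sigma_a^{-2},\sigma_e^{-2})$.

\subsection{Asymptotic localizability}

\begin{assum}\label{a5}
\begin{enumerate}[(i)]
\item Every $r_i^o$ is positive, $D=\sup_i\|p_i-p^o\|$ is finite, and the empirical distribution of the sensors converges weakly to a measure $\mu$.
\item The measure $\mu$ is not concentrated on a vertical plane through $p^o$.
\end{enumerate}
\end{assum}

The horizontal projections then satisfy Assumption \ref{a2}. As before, Assumption \ref{a3} provides a ball $\mathcal B$ on which the $f_i$ have uniformly bounded derivatives up to order three.

\begin{lem}\label{l4}
Under Assumption \ref{a5}, for all large $n$ we have $\av{(r_i^o)^2}\ge c$ and $\av{\cos^2e_i^o}\ge c$, and \eqref{sep} holds. If Assumption \ref{a3} also holds, then $M_n$ has a positive definite limit $M$.
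\end{lem}

\subsection{Maximum likelihood estimator}

\begin{thm}\label{t3}
Under Assumptions \ref{a3}--\ref{a5}, the conclusions of Theorem \ref{t1} and Lemma \ref{l2} hold in three dimensions.
\end{thm}

\subsection{Asymptotically efficient two-step estimator}

Apply \eqref{be2} to the horizontal projections to obtain $(\widehat p_n^{\rm BE})_{1:2}$, and let $\widehat r_i$ be its distance from $(p_i)_{1:2}$. Then use \eqref{QS}--\eqref{bels} again, with
\begin{equation}\label{L3}
k=1,\qquad\alpha_i=e_i,\qquad L_i=\begin{bmatrix}0&\widehat r_i\\1&z_i\end{bmatrix}.
\end{equation}
Since $L_i^Th(e_i)=[-\cos e_i,\ \widehat r_i\sin e_i-z_i\cos e_i]^T$, the matrices $Q_n,S_n$ are those called $R_n,U_n$ in \cite{Hu}. We recover that paper's estimator $\widehat v_n^e$ of $v_e=\E\sin^2\varepsilon_1^e$ and its estimator of the third coordinate,
\[
\widehat z_n^{\rm BE}=\frac{\av{z_i\cos^2e_i-\widehat r_i\sin e_i\cos e_i}-\widetilde v_e\av{z_i}}{\av{\cos^2e_i}-\widetilde v_e}.
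\]
Again $\widetilde v_e$ may be $v_e$, or $\widehat v_n^e$, or any $\sqrt n$-consistent estimator of $v_e$.

Finally, let $\widehat p_n^{\rm GN}=G_n(\widehat p_n^{\rm BE})$, where $\widehat W$ is obtained from $\widetilde v_a,\widetilde v_e$ through the relation $\sigma^2=-\frac12\ln(1-2v)$. For known variances this gives $\widehat W=W$.

\begin{thm}\label{t4}
Under Assumptions \ref{a4}--\ref{a5}, the errors $\widehat v_n^a-v_a$, $\widehat v_n^e-v_e$ and $\widehat p_n^{\rm BE}-p^o$ are all $\Opn$. If Assumption \ref{a3} also holds, then so does \eqref{main}.
\end{thm}

\section{Counterexamples}\label{sec4}

In place of Assumption \ref{a5}(ii), Hu \textit{et al.}\ only exclude collinear sensors. When the horizontal ranges are bounded below, as they are taken to be in \cite{Hu}, our condition is necessary as well as sufficient for the first step.

\begin{prop}\label{p1}
Let Assumptions \ref{a4} and \ref{a5}(i) hold with $\inf_ir_i^o>0$, and let $\mu$ be concentrated on a vertical plane through $p^o$. Then no solution of the horizontal BELS equations with $\widetilde v_a=v_a$ is $\sqrt n$-consistent.
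\end{prop}

For example, let $p^o=0$ and let the sensors cycle through $[1,0,0]^T$, $[2,0,0]^T$ and $[1,0,1]^T$. These points are not collinear, yet the conclusion of \cite[Theorem 8]{Hu} fails.

Assumption \ref{a3} cannot simply be deleted either. The next configuration satisfies Assumptions 1--3 of \cite{Hu}.

\begin{prop}\label{p2}
In two dimensions, let Assumption \ref{a1} hold and let $p^o=0$. Let $p_i$ be $[1,0]^T$, $[2,0]^T$ or $[2^{-i},1]^T$ according as $i\equiv1$, $2$ or $0\pmod 3$. Then $\widehat p_n^{\rm GN}$, computed with $\widetilde v_a=v_a$, is not consistent.
\end{prop}

\section{Conclusion}\label{sec5}

Under the stated conditions on noise and geometry, the theory of the two-step AOA estimator reduces to two calculations. Identity \eqref{key} gives the rates of the horizontal position, the height and both noise levels. One expansion of the GN map gives the efficiency of both the two-step and the ML estimators, and bounds their difference by $O_p(1/n)$.

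\section*{Appendix A: Proofs of results}
\renewcommand{\thesection}{A}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\subsection{Proof of Lemma \ref{l1}}

The rotation $T$ through a right angle sends $p_i-p^o$ to $\pm\|p_i-p^o\|h_i^o$. Hence
\[
A_n\succeq D^{-2}\,T\av{(p_i-p^o)(p_i-p^o)^T}T^T.
\]
The average converges to a matrix with quadratic form $\int(t^T(q-p^o))^2\,d\mu(q)$. By Assumption \ref{a2} this is positive for $t\neq0$, which proves (i).

If $w\ne0$ is a multiple of $[\cos\beta,\sin\beta]^T$, then
\begin{equation}\label{sine}
|\beta-\alpha|\ge|\sin(\beta-\alpha)|=|h(\alpha)^Tw|/\|w\|.
\end{equation}
Take $w=p_i-p$ and $\alpha=a_i^o$, and put $\delta=p-p^o$. We get $|f_i(p)-f_i(p^o)|\ge|(h_i^o)^T\delta|/(D+\|\delta\|)$. Squaring, averaging and using (i) gives (ii).

Under Assumption \ref{a3}, $J_i(p^o)$ is the value at $p_i$ of a continuous function on the compact closure of the sensor set, so $M_n$ converges. Put $p=p^o+st$ in \eqref{sep}, divide by $s$ and let $s\downarrow0$. This gives $\av{\|J_i(p^o)t\|^2}^{1/2}\ge c\|t\|/D$ for all $t$, so the limit is positive definite. \qed

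\subsection{Proof of Lemma \ref{l2}}

Put $p=p^o+\delta_n$ and $b=n^{-1/2}+\|\delta_n\|$. We may assume that $p\in\mathcal B$, since this has probability tending to one. Taylor's formula at $p$ gives $\rho_i-f_i(p)+J_i(p)\delta_n=\varepsilon_i+O(b^2)$, uniformly in $i$. Therefore
\begin{equation}\label{gnerr}
G_n(p)-p^o=\av{J_i(p)^T\widehat WJ_i(p)}^{-1}\left(\av{J_i(p)^T\widehat W\varepsilon_i}+O_p(b^2)\right).
\end{equation}
The matrix being inverted is $M_n+O_p(b)$, so its inverse is $M_n^{-1}+O_p(b)$. For each component $j$ of the measurement,
\[
\av{\varepsilon_{ij}\nabla f_{ij}(p)}=\av{\varepsilon_{ij}\nabla f_{ij}(p^o)}+\av{\varepsilon_{ij}\nabla^2f_{ij}(p^o)}\delta_n+O(b^2)\av{|\varepsilon_{ij}|}.
\]
By \eqref{cheb}, the first two averages on the right are $\Opn$ and the third is $O_p(1)$. Multiply by $\widehat W_{jj}=W_{jj}+\Opn$ and sum over $j$ to obtain $\langle J_i(p)^T\widehat W\varepsilon_i\rangle=M_nZ_n+O_p(b^2)$. Since $Z_n=\Opn$, the right side of \eqref{gnerr} is $Z_n+O_p(b^2)$. \qed

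\subsection{Proof of Theorem \ref{t1}}

Let $\mathcal C_n$ be the set of $p$ at which \eqref{ml} is at most its value at $p^o$. For $p\in\mathcal C_n$, expanding the square with $\Delta_i=f_i(p)-f_i(p^o)$ gives
\[
\av{\Delta_i^TW\Delta_i}\le2\av{\varepsilon_i^TW\Delta_i}.
\]
By Lemma \ref{lB}, the right side tends to zero uniformly in $p$, almost surely. By \eqref{sep}, $\sup_{p\in\mathcal C_n}\|p-p^o\|\to0$ almost surely.

Thus $\mathcal C_n$ eventually lies in the interior of $\mathcal B$, where \eqref{ml} is smooth. The minimum over $\mathcal B$ is then the global minimum, and every minimizer is a stationary point in $\mathcal C_n$. In particular, $\delta_n=\widehat p_n^{\rm ML}-p^o\to0$ almost surely.

With $\widehat W=W$, the map $G_n$ fixes every stationary point at which it is defined. Lemma \ref{l2} therefore gives $\delta_n=Z_n+O_p(n^{-1}+\|\delta_n\|^2)$. The quadratic term is $o_p(1)\|\delta_n\|$, so $\delta_n=\Opn$. Substituting this back gives $\delta_n=Z_n+O_p(1/n)$. \qed

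\subsection{Proof of Lemma \ref{l3}}

Let $g(\alpha)=[\cos\alpha,\sin\alpha]^T$, so that $hh^T+gg^T=I$ and
\begin{equation}\label{rot}
h(\alpha+\varepsilon)=h(\alpha)\cos\varepsilon+g(\alpha)\sin\varepsilon.
\end{equation}
For $\varepsilon\sim\mathcal N(0,\sigma^2)$, put $\kappa=\E\cos2\varepsilon=\exp(-2\sigma^2)>0$. Then $\E\sin^2\varepsilon=(1-\kappa)/2=v$, and $\E\sin\varepsilon\cos\varepsilon=0$ by symmetry. The expected outer product of \eqref{rot} is thus $(1-v)hh^T+vgg^T=vI+\kappa hh^T$, which is \eqref{key}.

Now $Q_n-vS_n=\av{L_i^T(h(\alpha_i)h(\alpha_i)^T-vI)L_i}$. Replacing $L_i$ by $L_i^o$ changes this by $\Opn$ and leaves an average of bounded independent matrices. By \eqref{key} and \eqref{cheb},
\begin{equation}\label{pencil}
Q_n-vS_n=\kappa Q_n^o+N_n,\qquad\|N_n\|=\Opn.
\end{equation}
Here $Q_n^o\succeq0$, and $Q_n^ou^o=0$ by (a).

\emph{Noise level.} By (b), \eqref{pencil} and $v>0$, with probability tending to one we have $S_n\succeq cI$ and $Q_n\succeq vS_n+N_n\succ0$. Then $\widehat v_n$ is the minimum of the Rayleigh quotient $u^TQ_nu/u^TS_nu$, so
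\[
\widehat v_n-v=\min_{u\ne0}\frac{\kappa\,u^TQ_n^ou+u^TN_nu}{u^TS_nu}.
\]
The quotient is at least $-\|N_n\|/c$ for every $u$, and at most $\|N_n\|/c$ for $u=u^o$. Hence $|\widehat v_n-v|\le\|N_n\|/c$.

\emph{Location.} By \eqref{pencil}, $Q_n-\widetilde vS_n=\kappa Q_n^o+\Opn$. By (b), the leading $k\times k$ block $B_n$ of this matrix satisfies $B_n^{-1}=O_p(1)$. Since $Q_n^ou^o=0$, equation \eqref{bels} gives
\[
\widehat\theta_n(\widetilde v)-\theta^o=-B_n^{-1}\big((Q_n-\widetilde vS_n)u^o\big)_{1:k}=\Opn.
\]
\qed

\subsection{Proof of Theorem \ref{t2}}

Apply Lemma \ref{l3} with $L_i^o=L_i=[I_2,\ p_i]$ and $\theta^o=p^o$. Condition (a) holds because $L_i^ou^o=p^o-p_i$. The leading block of $Q_n^o$ is $A_n\succeq cI$. The matrix $S_n^o$ is bounded and positive semidefinite, with determinant $\av{\|p_i\|^2}-\|\av{p_i}\|^2$. This has a positive limit because $\mu$ is not a point mass. So (b) holds, and both rates follow.

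Under Assumption \ref{a3}, Lemma \ref{l2} now gives $\widehat p_n^{\rm GN}=p^o+Z_n+O_p(1/n)$. This yields the limit law in \eqref{main}, and Theorem \ref{t1} yields the comparison with $\widehat p_n^{\rm ML}$. \qed

\subsection{Proof of Lemma \ref{l4} and Theorem \ref{t3}}

The average $\av{(r_i^o)^2}$ has a positive limit by Assumption \ref{a5}(ii), and $\cos e_i^o\ge r_i^o/D$. This gives the first two bounds.

Put $\delta=p-p^o$, and let $R$ be the left side of \eqref{sep} multiplied by $D+\|\delta\|$. Lemma \ref{l1} for the projections gives $R\ge c\|\delta_{1:2}\|$. Next use \eqref{sine} with $w=[r_i(p),\ z_i-z]^T$ and $\alpha=e_i^o$. We have $\|w\|\le D+\|\delta\|$ and, by \eqref{orth},
\[
h(e_i^o)^Tw=\delta_3\cos e_i^o+(r_i(p)-r_i^o)\sin e_i^o,\qquad|r_i(p)-r_i^o|\le\|\delta_{1:2}\|.
\]
Taking root mean squares gives $R\ge c|\delta_3|-\|\delta_{1:2}\|$. Together the two bounds give $R\ge c\|\delta\|$ with a smaller constant, which is \eqref{sep}. The claim about $M_n$ follows by the last paragraph of the proof of Lemma \ref{l1}.

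The proofs of Lemma \ref{l2} and Theorem \ref{t1} were written for vector measurements. Apart from the noise assumption, they use only the ball $\mathcal B$, inequality \eqref{sep}, the limit $M\succ0$ and Lemma \ref{lB}. All of these hold in three dimensions, so Theorem \ref{t3} follows. \qed

\subsection{Proof of Theorem \ref{t4}}

Theorem \ref{t2} for the projections gives the rates of $\widehat v_n^a$ and $(\widehat p_n^{\rm BE})_{1:2}$. By the triangle inequality, $\max_{i\le n}|\widehat r_i-r_i^o|=\Opn$.

Apply Lemma \ref{l3} to \eqref{L3}, with $\theta^o=z^o$ and with $L_i^o$ obtained by replacing $\widehat r_i$ with $r_i^o$. Condition (a) is \eqref{orth}. The leading entry of $Q_n^o$ is $\av{\cos^2e_i^o}\ge c$. The matrix $S_n^o$ is bounded and positive semidefinite, with determinant $\av{(r_i^o)^2}+\av{z_i^2}-\av{z_i}^2\ge c$. So (b) holds, and the rates of $\widehat v_n^e$ and $\widehat z_n^{\rm BE}$ follow.

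Since $\sigma^{-2}$ is a smooth function of $v\in(0,1/2)$, we have $\widehat W=W+\Opn$. Under Assumption \ref{a3}, Theorem \ref{t3} shows that $\widehat p_n^{\rm GN}$ and $\widehat p_n^{\rm ML}$ both equal $p^o+Z_n+O_p(1/n)$. \qed

\subsection{Proof of Propositions \ref{p1} and \ref{p2}}

Put $K_i=h_ih_i^T-v_aI$ and $s_i=(p_i-p^o)_{1:2}=\pm\|s_i\|g(a_i^o)$. The horizontal BELS error $\delta_n$ satisfies
\begin{equation}\label{err}
\av{K_i}\delta_n=\av{K_is_i},\qquad\text{where }\av{K_i}=\kappa A_n+\Opn
\end{equation}
by \eqref{key} and \eqref{cheb}, with $\kappa=1-2v_a$. By \eqref{rot},
\[
K_i\,g(a_i^o)=h_i^o\sin\varepsilon_i^a\cos\varepsilon_i^a+g(a_i^o)(\sin^2\varepsilon_i^a-v_a).
\]
The two random coefficients are centered, nonconstant and, by symmetry, uncorrelated. In both propositions $\|s_i\|\ge c$. So for any unit vector $t$, the variables $t^TK_is_i$ are independent, centered and bounded, with variances at least $c$. By the Lindeberg central limit theorem, there are deterministic $\omega_n\ge c$ such that
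\begin{equation}\label{clt}
\sqrt n\,\av{t^TK_is_i}/\omega_n\to\mathcal N(0,1).
\end{equation}

\emph{Proposition \ref{p1}.} Let $t$ be the horizontal direction of the plane. Then $|t^Th_i^o|$ is the distance from $p_i$ to the plane divided by $r_i^o$. Hence $\|A_nt\|^2\le t^TA_nt\to0$. If $\delta_n$ were $\Opn$, then \eqref{err} would give $\sqrt n\av{t^TK_is_i}=o_p(1)$, contradicting \eqref{clt}.

\emph{Proposition \ref{p2}.} Here $A_n\to\operatorname{diag}(1/3,2/3)$, and $\widehat p_n^{\rm BE}=\Opn$ by Theorem \ref{t2}. By \eqref{err} and \eqref{clt} with $t=[1,0]^T$, the first coordinate of $\widehat p_n^{\rm BE}$ exceeds $1/n$ with probability tending to $1/2$. We work on this event.

All but $O(\log n)$ sensors of the third kind have $0<x_i<1/n$. For these, $f_i(p^o)=\pi/2+o(1)$ and $f_i(\widehat p_n^{\rm BE})=-\pi/2+o_p(1)$, uniformly in $i$. For the other two kinds, $f_i(\widehat p_n^{\rm BE})-f_i(p^o)=o_p(1)$. The Jacobians $[y_i-y,\ x-x_i]/\|p_i-p\|^2$ are uniformly Lipschitz near the origin, where they tend to $[0,-1]$, $[0,-1/2]$ and $[1,0]$ for the three kinds. The noise contributes $o_p(1)$ to \eqref{gn}, so on this event
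\[
\widehat p_n^{\rm GN}=\operatorname{diag}(1/3,\,5/12)^{-1}[\pi/3,\ 0]^T+o_p(1)=[\pi,\ 0]^T+o_p(1).
\]
\qed

\section*{Appendix B: Auxiliary results}
\setcounter{lem}{0}
\renewcommand{\thelem}{B\arabic{lem}}

The following lemma is needed only for the statements about the ML estimator. It allows \eqref{ml} to be minimized over the whole space rather than a compact set.

\begin{lem}\label{lB}
Let $(\phi_i,\epsilon_i)$ denote either $(f_i^a,\varepsilon_i^a)$ or $(f_i^e,\varepsilon_i^e)$, where the $\epsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables. Then
$\sup_p|\av{\epsilon_i(\phi_i(p)-\phi_i(p^o))}|\to0$ almost surely.
\end{lem}

\begin{proof}
Let $\mathcal I_n$ be the family of sets $\{i\le n:\phi_i(p)>t\}$, over all $p$ and all $|t|<\pi/2$. Since $\phi_i(p)+\pi/2=\int_{-\pi/2}^{\pi/2}\mathbf 1\{\phi_i(p)>t\}\,dt$, the supremum is at most $2\pi m_n$, where
\[
m_n=\frac1n\max_{I\in\mathcal I_n}\Big|\sum_{i\in I}\epsilon_i\Big|.
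\]
Put $\tau=\tan t$. Whether $\phi_i(p)>t$ is decided by the sign of $\tau$ and the signs at $p_i$ of two polynomials of degree at most two. For the azimuth these are $x_i-x$ and $y_i-y-\tau(x_i-x)$. For the elevation they are $z_i-z$ and $(z_i-z)^2-\tau^2r_i(p)^2$.

Such a polynomial has at most ten coefficients, and its value at $p_i$ is linear in them. For fixed $d$, any $n$ linear functions on $\mathbb R^d$ realize $O(n^d)$ sign vectors in $\{-,0,+\}^n$ \cite[Section 6.1]{Mat}. Hence $|\mathcal I_n|=O(n^{20})$. The Gaussian tail bound gives $\mathbb P(m_n>\eta)\le2|\mathcal I_n|\exp(-n\eta^2/(2\sigma^2))$ for every $\eta>0$. This is summable in $n$, so $m_n\to0$ almost surely by the Borel--Cantelli lemma.
\end{proof}

\end{document}
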